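# A global Lyapunov function for bounded Lie bracket-based extremum seeking on costs with Lipschitz gradient

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lie bracket-based extremum seeking is usually analyzed by averaging, which requires the dither frequency to be high relative to the gradient. We remove this requirement for laws with sinusoidal dithers of distinct frequencies and one common pair of generating functions that are bounded together with their derivatives. The costs considered are static, bounded below, and have a globally Lipschitz gradient. By continuing the dithers to complex time, we construct a Lyapunov function on all of $\mathbb R^n$. It follows that, at any fixed frequencies, step-size rules of bounded variation that satisfy the Robbins–Monro conditions drive the gradient to zero from every initial state. For constant gains we obtain uniform global practical asymptotic stability on a subclass that contains the strongly convex costs. An example shows that another dither with the same Lie bracket system has divergent solutions at every frequency.**

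## I. Introduction

Extremum seeking steers a system to the minimizer of a cost that can be measured but is not known analytically [1], [2]. An important family of algorithms comes from the Lie bracket framework [3]–[5]. It includes the bounded law of Scheinker and Krstić [4],
$$\dot x_j=\gamma\sqrt{2\omega_j}\,\sin\big(\omega_jt+J(x)\big),\qquad j=1,\dots,n, \tag{1}$$
whose Lie bracket system is $\dot{\bar x}=-\gamma^2\nabla J(\bar x)$. The usual guarantees are practical and semi-global: a residual error remains, and the required frequency depends on the set of initial states.

Grushkovskaya and Ebenbauer [6] eliminated the residual error by letting the gain decay. For $\omega_j=2\pi j/\varepsilon$ and costs of quadratic type, they proved convergence to the minimizer for decreasing gains satisfying
$$\text{(P1)}\ \int_0^\infty\gamma^2dt=\infty,\qquad \text{(P2)}\ \int_0^\infty\max\{\gamma^3,|\dot\gamma|\}\,dt<\infty,$$
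provided that $\varepsilon$ is below a threshold depending on the cost and on the ball of initial states. Their aim was a deterministic counterpart of stochastic approximation, with $\gamma^2$ as the step size.

The stochastic theory gives considerably more. Suppose that $J$ is bounded below and has a Lipschitz gradient. Under standard noise assumptions, the Robbins–Monro conditions [7] make the cost converge and the gradient vanish from every initial state, and no parameter has to be small [8]. In terms of $\gamma$, these conditions read
$$\text{(RM)}\qquad \int_0^\infty\gamma^2dt=\infty,\qquad\int_0^\infty\gamma^4dt<\infty .$$

We ask whether (1) has the same property. Averaging cannot decide this. It needs $\gamma|\nabla J|$ to be small relative to $\sqrt{\omega_j}$, which for a quadratic cost fails outside a ball. A decaying gain does not settle the matter either, because the gradient might grow faster than the gain decays. Section III shows that this does happen for some dithers.

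The closest global result that we know is due to Abdelgalil and Poveda [9]. They prove uniform global practical asymptotic stability of (1) when $\nabla J$ is globally *bounded*, which excludes quadratic costs. For Lipschitz gradients they use a different, unbounded law built from $\sqrt J$ and $\ln J$. Other global results also rely on different algorithms, such as state-dependent probing gains [10], [11] or sliding modes with a cyclic coordinate search [12]. A non-local analysis of the classical scalar scheme without averaging is given in [13].

Our main contribution, Theorem 1, is a dissipation inequality for the unmodified law (1) and its bounded relatives. It applies to all costs that are bounded below and have a Lipschitz gradient, however large that gradient is. It has the following consequences.

- For gains of bounded variation, (RM) yields the conclusions of [8] at every choice of distinct positive frequencies (Theorem 2).
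- For constant gains, the bounded-gradient assumption of [9] can be dropped for the drift-free law (Theorem 3).
- Both results tolerate small measurable errors in the measured cost. The effect of disturbances was left open in [6, Remark 4].

The proof uses the fact that a sum of positive-frequency exponentials extends holomorphically to the upper half-plane and decays there. We transport the value of the cost from time $t$ to time $t+i\infty$. The derivative of the transported value is an exact weighted integral of the Lie bracket, plus an error that can be absorbed.

Two earlier ideas are related to this. For a linear cost, the value of $J$ along (1) obeys the equation of the Prytz planimeter, whose holonomy has been studied through the curvature of a connection [14], [15]. Our identity (12) is a curvature computation of that kind. The barrier arguments in step a) of the proof and in Section III resemble those of sliding-mode extremum seeking [12], [16].

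*Notations:* $|\cdot|$ is the Euclidean norm and $e_j$ is the $j$-th unit vector. The product $g^\top b$ involves no complex conjugation. For scalar functions, $[F_1,F_2]=F_1F_2'-F_1'F_2$. The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ are as in [17].

## II. Main results

### A. Problem statement and extremum seeking algorithm

We seek to minimize a static cost $J:\mathbb R^n\to\mathbb R$ using only its measured values. With one pair of generating functions for all coordinates, the system of [6] is
$$\dot x=\gamma(t)\sum_{j=1}^n\sqrt{2\omega_j}\,\big(F_1(J(x))\cos\omega_jt+F_2(J(x))\sin\omega_jt\big)e_j, \tag{2}$$
where $\omega_j=2\pi j/\varepsilon$. We put $F=F_2+iF_1$ and study the more general system
$$\dot x=\gamma(t)\operatorname{Im}\big(F(J(x)+d(t))\,E(t)\big),\qquad E(t)=\sum_{k=1}^mb_ke^{i\omega_kt}, \tag{3}$$
with $b_k\in\mathbb C^n$. Throughout, the gain $\gamma$ is positive and locally absolutely continuous on $[0,\infty)$, and the measurement error $d$ is real and measurable.

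*Assumption 1 (Properties of $J$):* $J\in C^1(\mathbb R^n)$, $J^*:=\inf J>-\infty$, and $\nabla J$ is globally Lipschitz with constant $L>0$.

We write $\tilde J=J-J^*$. Evaluating $J$ at $x-\nabla J(x)/L$ gives
$$|\nabla J|^2\le 2L\tilde J. \tag{4}$$

*Assumption 2 (Properties of the algorithm):*

- $F\in C^1(\mathbb R;\mathbb C)$, and $|F|,|F'|\le K$ for some $K$.
- $[F_1,F_2]\le-1$, that is, $\operatorname{Im}(F'\bar F)\ge1$.
- $0<\omega_1<\dots<\omega_m$, and the vectors $\operatorname{Re}b_k,\operatorname{Im}b_k$ span $\mathbb R^n$.

Under these assumptions, the Carathéodory solutions of (3) are unique and exist for all future times. A *design constant* is a positive number that depends only on $K$, the $\omega_k$ and the $b_k$. In particular, it does not depend on the cost, the gain or the initial state.

*Remark 1:* System (2) corresponds to $b_j=\sqrt{2\omega_j}\,e_j$, and (1) corresponds in addition to $F(y)=e^{iy}$. Complex vectors $b_k$ allow arbitrary phases and two coordinates per frequency. The frequencies need not be commensurate. Unlike [6], we do not cover unbounded pairs such as $(y,1)$, or different pairs for different coordinates.

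Convergence to a single point will be proved under one more assumption, which every strongly convex cost satisfies.

*Assumption 3:* $J$ is radially unbounded with minimizer $x^*$, and $\inf_{|x-x^*|\ge r}|\nabla J(x)|>0$ for every $r>0$.

### B. Convergence properties

**Theorem 1:** *Let Assumption 2 hold, and put $\sigma=\min\{1/m,\omega_1/\omega_m\}$. There are design constants $\kappa,\delta,C$ with the following property. For every $J$ satisfying Assumption 1 there is a continuous function $V(t,x,\gamma)$ such that*
$$|V-J(x)|\le C\min\{\gamma|\nabla J(x)|,1\}+CL\gamma^2. \tag{5}$$
*Along every solution of (3), $V$ is locally absolutely continuous, and the following statements hold at almost every time at which $|d|\le\delta$.*

*(i) If $L\gamma^2\le\delta$, then*
$$\dot V\le-\kappa\min\{\gamma^2|\nabla J|^2,1\}+C\big(L^2\gamma^4+d^2\big)+C\big(|\nabla J|+L\gamma\big)|\dot\gamma|. \tag{6}$$

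*(ii) Whatever the size of $\gamma$, if $\gamma|\nabla J|\ge C(1+L\gamma^2)^{1/\sigma}$, then*
$$\dot V\le-\kappa+C|\nabla J|\,|\dot\gamma|. \tag{7}$$

Inequality (6) has the form of the descent lemma for stochastic gradient descent with step size $\gamma^2$, except that the descent saturates at large gradients. Section III shows that this saturation cannot be avoided.

**Theorem 2 (Step-size rules):** *Let Assumptions 1 and 2 hold, and suppose that $\int_0^\infty|\dot\gamma|\,dt<\infty$ and $\int_0^\infty\gamma^2dt=\infty$. Then every solution of (3) has the following properties.*

*(i) If $\int_0^\infty(\gamma^4+d^2)\,dt<\infty$ and $\limsup_{t\to\infty}|d(t)|<\delta$, then $J(x(t))$ has a finite limit and $\nabla J(x(t))\to0$.*

*(ii) If Assumption 3 holds, $\gamma(t)\to0$ and $d(t)/\gamma(t)\to0$, then $x(t)\to x^*$.*

*Remark 2:* A decreasing gain has bounded variation. For such gains and $d=0$, the hypothesis of (i) is exactly (RM), and no convexity is needed. Part (ii) shows that, under Assumptions 1 and 2, the conclusion of [6, Theorem 1] with $D=\mathbb R^n$ holds for *every* $\varepsilon>0$ and *every* initial state. For $\gamma=\gamma_0(1+t)^{-p}$, the range $1/3<p\le1/2$ of [6] becomes $1/4<p\le1/2$ in (i) and $0<p\le1/2$ in (ii).

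**Theorem 3 (Constant gain):** *Let Assumptions 1 and 2 hold, and let $\gamma$ be constant.*

*(i) Suppose that $|\nabla J(x)|\to\infty$ as $|x|\to\infty$. For every $\gamma>0$ there is a $B$ such that all solutions of (3) with $\sup|d|\le\delta$ satisfy*
$$\tilde J(x(t))\le B+\max\{\tilde J(x(t_0))-\kappa(t-t_0),\,0\},\qquad t\ge t_0 .$$

*(ii) Suppose that Assumption 3 holds. There is a $\beta\in\mathcal{KL}$ such that, for each $r>0$, there is a $\bar\gamma>0$ with the following property. If $\gamma\le\bar\gamma$ and $\sup|d|\le\bar\gamma\gamma$, then all solutions of (3) satisfy*
$$|x(t)-x^*|\le\beta\big(|x(t_0)-x^*|,\gamma^2(t-t_0)\big)+r,\qquad t\ge t_0 .$$

*Remark 3:* The substitution $t=\varepsilon\tau$ turns (2) into the same system with $\varepsilon=1$ and gain $\gamma\sqrt\varepsilon$. Thus (ii) gives uniform global practical asymptotic stability of (2) as $\varepsilon\to0$, in the sense of [9]. In particular, for a positive definite quadratic cost, one frequency threshold serves all initial states. By (i) and (4), no choice of constant gain or of $\varepsilon$ produces an unbounded solution for such a cost.

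**Corollary 1 (Convergence speed):** *Let Assumptions 1–3 hold, and let $|\nabla J|^2\ge2\mu\tilde J$ for some $\mu>0$. Take $\gamma=\gamma_0(1+t)^{-p}$ with $0<p\le1/2$, and let $d=O(\gamma^2)$. If $p=1/2$, assume also that $\kappa\mu\gamma_0^2>3/2$. Then every solution of (3) satisfies $\tilde J(x(t))=O(t^{-2p})$.*

### C. Proof of Theorem 1

The letter $C$ denotes design constants that may change from one occurrence to the next, and the same applies to the constants in $O(\cdot)$. We put $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_m)$.

*a) Transport in imaginary time:* For $c\in\mathbb C^m$, let $P_c(\eta)=\sum_kc_ke^{-\omega_k\eta}$. For $y\in\mathbb R$, let $Y$ be the solution of
$$Y'(\eta)=\operatorname{Re}\big(P_c(\eta)F(Y(\eta))\big),\qquad Y(0)=y,\qquad\eta\ge0. \tag{8}$$
Define
$$\Phi(y,c)=\lim_{\eta\to\infty}Y(\eta),\qquad W(\eta)=\exp\int_\eta^\infty\operatorname{Re}\big(P_cF'(Y)\big)d\eta',\qquad I(y,c)=\int_0^\infty|P_c|^2W\,d\eta .$$
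Since $|P_c(\eta)|\le C|c|e^{-\omega_1\eta}$, these quantities are well defined, and
$$|Y(\eta)-y|+|\ln W(\eta)|\le C|c|\qquad\text{for all }\eta\ge0. \tag{9}$$
Apply the variational equation for (8) on $[0,T]$ and let $T\to\infty$. The convergence is locally uniform in $(y,c)$. Hence $\Phi$ is $C^1$ as a function of real variables, and
$$\partial_y\Phi=W(0),\qquad D_c\Phi[h]=\int_0^\infty\operatorname{Re}\big(P_hF(Y)\big)W\,d\eta\qquad(h\in\mathbb C^m). \tag{10}$$

We claim that
$$|\Phi(y,c)-y|\le C\min\{|c|,1\}. \tag{11}$$
In view of (9), only the bound by a constant needs proof. The function $F$ does not vanish, and its argument has derivative $\operatorname{Im}(F'\bar F)/|F|^2\ge K^{-2}$. Thus $F$ takes every direction on each interval of length $2\pi K^2$.

By Rolle's theorem, each of $\operatorname{Re}P_c$ and $\operatorname{Im}P_c$ either vanishes identically or has at most $m-1$ real zeros. So $[0,\infty)$ splits into at most $2m-1$ intervals, on each of which $P_c$ stays in one closed quadrant.

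Fix such an interval, and let $z$ bisect its quadrant. A level at which $F$ is a positive multiple of $-\bar z$ is a constant supersolution of (8). A level at which $F$ is a positive multiple of $\bar z$ is a constant subsolution. By comparison, $Y$ moves by at most $2\pi K^2$ on this interval, which proves (11).

*b) An exact bracket identity:* We have $W'=-\operatorname{Re}(P_cF'(Y))W$. We also have $\operatorname{Im}a\operatorname{Re}b-\operatorname{Re}a\operatorname{Im}b=\operatorname{Im}(a\bar b)$, which we use with $a=P_cF'(Y)$ and $b=P_cF(Y)$. This gives
$$\frac{d}{d\eta}\Big[W\operatorname{Im}\big(P_cF(Y)\big)\Big]=W\operatorname{Im}\big(P_c'F(Y)\big)+W|P_c|^2\operatorname{Im}(F'\bar F)(Y).$$
Since $P_{i\Omega c}=-iP_c'$, the first term on the right equals $W\operatorname{Re}(P_{i\Omega c}F(Y))$. The expression in square brackets tends to zero as $\eta\to\infty$, because the frequencies are positive. Integrating and using (10), we obtain
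$$\partial_y\Phi\,\operatorname{Im}\big(P_c(0)F(y)\big)+D_c\Phi[i\Omega c]=\int_0^\infty|P_c|^2\,[F_1,F_2](Y)\,W\,d\eta\le-I(y,c). \tag{12}$$
For a linear cost, constant $\gamma$ and $d=0$, the left-hand side will be exactly the time derivative of $\Phi$; see (17) below. The remaining steps show that $I$ also dominates the errors that arise in the general case.

*c) Lower bounds for $I$:* The Hermitian form $\int_0^\infty|P_c|^2d\eta$ is positive definite. Hence (9) gives
$$I(y,c)\ge|c|^2/C\qquad\text{if }|c|\le2. \tag{13}$$
For large $c$, the weight $W$ may be exponentially large or small, and $P_c$ may have multiple zeros. We show that nevertheless
$$1+|P_c(0)|W(0)+|c|^\sigma\int_0^\infty e^{-\omega_1\eta}W\,d\eta\le C\,I(y,c)\qquad\text{if }|c|\ge\tfrac12. \tag{14}$$

First, for all $c$ and all $0<h\le1$,
$$h|P_c(0)|+h^m|c|\le C\int_0^h|P_c|\,d\eta. \tag{15}$$
Indeed, $u(s)=P_c(hs)$ solves $\prod_k(\frac{d}{ds}+h\omega_k)u=0$. Consider this equation for $h\in[0,1]$, with initial data $(u(0),\dots,u^{(m-1)}(0))$ of unit norm. On this compact set, $\int_0^1|u|\,ds$ is continuous and positive. Therefore
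$$\sum_{j=0}^{m-1}h^{j+1}|P_c^{(j)}(0)|\le C\int_0^h|P_c|\,d\eta .$$
The $\omega_k$ are distinct, so their Vandermonde matrix is invertible and $|c|\le C\sum_{j<m}|P_c^{(j)}(0)|$. This proves (15).

Now let $|c|\ge1/2$. By (15) with $h=1$, we have $\int_0^\infty|P_c|\,d\eta\ge q$ for a design constant $q$. Divide $[0,\infty)$ into finitely many consecutive intervals $\Delta$ such that
$$q\le\int_\Delta|P_c|\,d\eta\le2q .$$
Fix one of them. Let $a$ be its left endpoint, $|\Delta|$ its length, and $h=\min\{|\Delta|,1\}$. Put $\tilde c=e^{-\Omega a}c$, so that $P_c(a+\eta)=P_{\tilde c}(\eta)$ and $|\tilde c|\ge e^{-\omega_ma}|c|$. Applying (15) to $\tilde c$ gives
$$h|P_c(a)|\le C,\qquad h^me^{-\omega_ma}|c|\le C .$$

We also have $\int_a^{a+h}|P_c|\,d\eta\ge1/C$. This is clear if $|\Delta|\le1$. Otherwise it follows from
$$q\le\int_a^\infty|P_c|\,d\eta\le C|\tilde c|\le C\int_a^{a+1}|P_c|\,d\eta .$$
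The Cauchy–Schwarz inequality now gives $1/h\le C\int_\Delta|P_c|^2d\eta$. Moreover, since $h\le1$, $m\sigma\le1$ and $\sigma\omega_m\le\omega_1$,
$$|c|^\sigma\int_\Delta e^{-\omega_1\eta}d\eta\le C|c|^\sigma he^{-\omega_1a}\le C\big(|c|h^me^{-\omega_ma}\big)^\sigma\le C .$$
Altogether,
$$1+|P_c(a)|+|c|^\sigma\int_\Delta e^{-\omega_1\eta}d\eta\le\frac Ch\le C\int_\Delta|P_c|^2d\eta .$$

On each $\Delta$, any two values of $W$ differ by a factor of at most $e^{2Kq}$. On the last interval $W\ge e^{-2Kq}$, because $W(\infty)=1$. Thus the last interval bounds the first term of (14), and the first interval bounds the second term. Multiplying by $\sup_\Delta W$ and summing over all intervals bounds the third term.

*d) Construction of $V$:* Put $y=J(x)$, $g=\nabla J(x)$, $H=L\gamma^2$, and
$$c_k=\gamma\,g^\top b_k\,e^{i\omega_kt},\qquad w=\gamma\operatorname{Re}\Big(F(y)\sum_k\frac{b_k}{\omega_k}e^{i\omega_kt}\Big).$$
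The spanning condition gives $\gamma|g|/C\le|c|\le C\gamma|g|$. The point $x+w$ is the usual near-identity variable of averaging theory, and $|w|\le C\gamma$.

Let $\langle\cdot\rangle$ denote the mean over $s\in[1-\alpha,1+\alpha]$, where $\alpha\in(0,1/2]$ is fixed in step e). Until then, $C$ does not depend on $\alpha$. Choose a $C^1$ function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Define
$$U=\langle\Phi(y,sc)\rangle,\qquad Q=J(x+w)-J(x)-g^\top w,\qquad V=U+\chi(|c|^2)\,Q. \tag{16}$$
The mean over $s$ will control the dependence on $\gamma$. The term $Q$ will cancel the leading error at small gradients. Since $|Q|\le L|w|^2/2\le CH$, estimate (5) follows from (11).

Along a solution, $g$ is locally Lipschitz in $t$, with $|\dot g|\le CL\gamma$ almost everywhere. Hence $V$ is locally absolutely continuous. Put $\nu=\dot\gamma/\gamma$ and $\xi=F(y+d)-F(y)$, so that $|\xi|\le K|d|$. As $P_c(0)=\gamma g^\top E(t)$, we have
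$$\dot y=\operatorname{Im}\big(P_c(0)(F(y)+\xi)\big),\qquad\dot c=i\Omega c+\zeta+\nu c, \tag{17}$$
where $\zeta_k=\gamma\,\dot g^\top b_ke^{i\omega_kt}$ and $|\zeta|\le CH$.

Write $W_s$ and $I_s$ for the quantities of step a) at the point $(y,sc)$. Applying (12) at this point gives
$$\frac d{dt}\Phi(y,sc)\le R_s+\nu s\,\partial_s\Phi(y,sc),$$
where
$$R_s=-I_s+W_s(0)\operatorname{Im}\Big(P_c(0)\big((1-s)F(y)+\xi\big)\Big)+s\,D_c\Phi(y,sc)[\zeta].$$
Integration by parts in $s$ and (11) yield
$$\big|\langle s\,\partial_s(\Phi(y,sc)-y)\rangle\big|\le C|c|/\alpha .$$
Since $|\nu||c|\le C|g||\dot\gamma|$, we conclude that
$$\dot U\le\langle R_s\rangle+C\alpha^{-1}|g||\dot\gamma|. \tag{18}$$

When $w$ is differentiated, the exponentials contribute $-\gamma\operatorname{Im}(F(y)E)$. This cancels the main part of $\dot x$. Since $|\dot y|\le C|c|$, the remaining terms give
$$|\dot x+\dot w|\le C\gamma\big(|d|+|\nu|+|c|\big). \tag{19}$$
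Finally, $\dot Q=(\nabla J(x+w)-g)^\top(\dot x+\dot w)-\dot g^\top w$, and so
$$|\dot Q+\dot g^\top w|\le CH\big(|d|+|\nu|+|c|\big). \tag{20}$$

*e) Estimates of $\dot V$:* If $|c|\ge1$, then (14) applies at $(y,sc)$. Together with (10), it gives
$$R_s\le-I_s\Big[1-C\big(\alpha+|d|+H|c|^{-\sigma}\big)\Big],\qquad I_s\ge1/C .$$

If $|c|<1$, then (9) gives $W_s=1+O(|c|)$ and $F(Y)=F(y)+O(|c|)$, uniformly in $\eta$ and $s$. By (10),
$$D_c\Phi(y,sc)[\zeta]=\operatorname{Re}\Big(F(y)\sum_k\frac{\zeta_k}{\omega_k}\Big)+O(H|c|)=\dot g^\top w+O(H|c|).$$
Using $\langle s\rangle=1$, $\langle1-s\rangle=0$ and (13), we get
$$\langle R_s\rangle\le-|c|^2/C+C\big(\alpha|c|^2+|c||d|+H|c|\big)+\dot g^\top w .$$

Fix the design constant $\alpha$ so small that, in both cases, the term containing $\alpha$ is at most a quarter of the leading negative term. Then choose $\delta\le1$ small enough that
$$\dot U\le-1/C+C|g||\dot\gamma|\qquad\text{if }|c|\ge1,\ |d|\le\delta,\ H|c|^{-\sigma}\le\delta. \tag{21}$$

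To prove (i), let $H\le\delta$ and $|d|\le\delta$. Note that $H|\nu|=L\gamma|\dot\gamma|$. There are three regions.

1. If $|c|>2$, then $V=U$ and (21) applies.

2. Suppose that $1\le|c|\le2$. By (17), $|\frac d{dt}|c|^2|\le C(H+|\nu|)$. By (20), $|\dot Q|\le CH(1+|\nu|)$. Therefore
$$\Big|\frac d{dt}(\chi Q)\Big|\le CH+CL\gamma|\dot\gamma| .$$
After decreasing $\delta$, the term $CH$ is absorbed by the negative term in (21).

3. If $|c|<1$, then $V=U+Q$, and the terms $\dot g^\top w$ cancel by (20). Hence
$$\dot V\le-|c|^2/C+C\big(|c||d|+H|c|+H|d|\big)+C(|g|+L\gamma)|\dot\gamma| .$$
By Young's inequality, the second term is at most half of the modulus of the first, plus $C(H^2+d^2)$.

In all three regions,
$$\dot V\le-\min\{|c|^2,1\}/C+C(H^2+d^2)+C(|g|+L\gamma)|\dot\gamma| .$$
Since $|c|\ge\gamma|g|/C$, this is (6).

For a sufficiently large constant $C$, the hypothesis of (ii) implies $|c|>2$ and $H|c|^{-\sigma}\le\delta$. Then (7) follows from (21). ∎

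### D. Proofs of Theorems 2 and 3 and Corollary 1

We keep the notation $g=\nabla J(x)$ and put $v=V-J^*$. By (4), (5) and Young's inequality, there is a design constant $C_1$ such that
$$|v-\tilde J|\le\tfrac12\tilde J+C_1L\gamma^2. \tag{22}$$

*a) Theorem 2(i):* The gain has a limit because its variation is finite. This limit is zero because $\int\gamma^4dt<\infty$. Hence (6) holds for almost all large $t$.

Put $Z=v+1+C_1L\sup\gamma^2$. Then $Z\ge1+\tilde J/2$, and (4) gives $|g|\le2\sqrt L\,Z$. By (6), $\dot Z\le\ell(t)Z$ for an integrable function $\ell$. So $Z$ and $g$ are bounded, and $\gamma|g|\to0$.

For large $t$, inequality (6) now takes the form $\dot V\le-\kappa\gamma^2|g|^2+\ell_1(t)$ with $\ell_1$ integrable. Since $V$ is bounded below, it converges, and $\int\gamma^2|g|^2dt<\infty$. By (5), $J(x(t))$ has the same limit as $V$.

Let $G=\nabla J(x+w)$. Since $|G-g|\le CL\gamma$, the function $G$ is bounded and $\int\gamma^2|G|^2dt<\infty$. By (19),
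$$\Big|\frac d{dt}|G|^2\Big|\le CL|G|\big(\gamma|d|+|\dot\gamma|+\gamma^2|g|\big).$$
The right-hand side is integrable by the Cauchy–Schwarz inequality, so $|G|^2$ converges. Its limit is zero because $\int\gamma^2dt=\infty$. Hence $g\to0$. ∎

*b) A common estimate under Assumption 3:* There are $\alpha_1\in\mathcal K_\infty$ and a locally Lipschitz $\psi\in\mathcal K$ such that
$$\alpha_1(|x-x^*|)\le\tilde J\le\tfrac L2|x-x^*|^2,\qquad\min\{|g|^2,1\}\ge\psi(\tilde J).$$
The function $\psi$ exists because $\inf\{|g|:\tilde J\ge s\}$ is positive and nondecreasing for $s>0$.

Given $\rho>0$, choose $\gamma_\rho\in(0,1]$ so small that
$$\max\{L,1\}\gamma_\rho^2\le\delta,\qquad C_1L\gamma_\rho^2\le\rho/4,\qquad C(L^2+1)\gamma_\rho^2\le\tfrac\kappa2\psi(\rho/2).$$
Suppose that $\gamma\le\gamma_\rho$ and $|d|\le\gamma_\rho\gamma$. By (22), $\tilde J\le3\max\{v,\rho\}$, and $v\ge\rho$ implies $\tilde J\ge v/2$. Thus (4) and (6) give
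$$\dot v\le-\tfrac\kappa2\gamma^2\psi(v/2)+M_\rho\sqrt v\,|\dot\gamma|\qquad\text{whenever }v\ge\rho, \tag{23}$$
where $M_\rho$ depends only on $\rho$, $L$ and the design.

*c) Theorem 2(ii):* Fix $\rho>0$. The conditions of (23) hold for all large times. Hence, for all large $t_1$ and all $t\ge t_1$,
$$\sqrt{\max\{v(t),\rho\}}\le\sqrt{\max\{v(t_1),\rho\}}+M_\rho\int_{t_1}^\infty|\dot\gamma|\,d\tau .$$
In particular, $v$ is bounded. If $v\ge\rho$ held for all large $t$, integrating (23) would give $v\to-\infty$, a contradiction. So $t_1$ can be taken arbitrarily large with $v(t_1)<\rho$.

It follows that $\limsup v\le\rho$ and $\limsup\tilde J\le3\rho$. Since $\rho$ is arbitrary, $x(t)\to x^*$. ∎

*d) Theorem 3:* For (i), estimate (5) gives $|v-\tilde J|\le B_1:=C(1+L\gamma^2)$. The set on which the gradient condition of Theorem 1(ii) fails is bounded, so $\tilde J\le B_2$ there for some $B_2$. Hence $\dot v\le-\kappa$ whenever $v>B_1+B_2$, and
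$$v(t)\le\max\{v(t_0)-\kappa(t-t_0),\,B_1+B_2\}.$$
The claim follows with $B=2B_1+B_2$.

For (ii), let $\beta_0\in\mathcal{KL}$ be the flow of $u'=-\frac\kappa2\psi(u/2)$; see [17, Lemma 4.4]. It does not depend on $\rho$. Take $\rho=\alpha_1(r)/3$ and $\bar\gamma=\gamma_\rho$.

If $v(t_0)\ge\rho$, then $v(t_0)\le2\tilde J(x(t_0))\le L|x(t_0)-x^*|^2$. So, whatever the value of $v(t_0)$, inequality (23) with $\dot\gamma=0$ gives
$$v(t)\le\max\big\{\beta_0\big(L|x(t_0)-x^*|^2,\gamma^2(t-t_0)\big),\,\rho\big\}.$$
The claim follows with $\beta(s,\tau)=\alpha_1^{-1}(3\beta_0(Ls^2,\tau))$. ∎

*e) Corollary 1:* By Theorem 2(ii), $g\to0$. Moreover, $|\dot\gamma|\le\gamma^3/\gamma_0^2$. For large $t$, inequality (6), Young's inequality and (22) therefore give
$$\dot v\le-\tfrac\kappa2\gamma^2|g|^2+M\gamma^4\le-\tfrac23\kappa\mu\gamma^2v+M'\gamma^4$$
with some constants $M,M'$. The function $u=v/\gamma^2$ then satisfies
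$$\dot u\le-\Big(\tfrac23\kappa\mu\gamma^2-\frac{2p}{1+t}\Big)u+M'\gamma^2 .$$
By the hypotheses, the coefficient in parentheses eventually exceeds a positive multiple of $\gamma^2$. So $u$ is bounded above, and (22) gives $\tilde J=O(\gamma^2)$. ∎

## III. Examples

Both examples are scalar, with $F(y)=e^{iy}$ and $d=0$.

*Example 1 (The saturation in (6) is necessary):* For system (1) with $n=1$, the phase $\theta=\omega t+J(x)$ satisfies
$$\dot\theta=\omega+\gamma\sqrt{2\omega}\,J'(x)\sin\theta .$$
It cannot cross a multiple of $\pi$ downwards. Hence
$$J(x(t))\ge J(x(0))-\omega t-\pi$$
for every gain and every cost. The linear decay in Theorem 3(i) therefore has the correct order. In particular, for a quadratic cost, the exponential decay of the Lie bracket system does not hold uniformly in the initial state.

*Example 2 (The Lie bracket system does not determine the global behavior):* Take $J(x)=x^2/2$, any $\omega>0$, and $\gamma=\gamma_0(1+t)^{-p}$ with $0\le p<1/2$. Consider (3) with
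$$E(t)=\sqrt{2\omega}\,\big(3e^{i\omega t}+4e^{-2i\omega t}\big). \tag{24}$$
This dither violates Assumption 2 only in having a negative frequency. A term $\sqrt{2\omega}\,ae^{ik\omega t}$ contributes $-\gamma^2(a^2/k)J'$ to the Lie bracket system, and terms with different $|k|$ do not interact [3], [4]. Since $9-16/2=1$, the Lie bracket system is $\dot{\bar x}=-\gamma^2J'(\bar x)$, exactly as for (1).

Write $E=|E|e^{i\varphi}$ with $\varphi(t)=-2\omega t+\operatorname{Arg}(1+\frac34e^{3i\omega t})$. Then
$$|E|\ge\sqrt{2\omega},\qquad|\dot\varphi|\le11\omega,\qquad\varphi(0)=0,\qquad\varphi(t)\le-2\omega t+\pi/2 .$$
The phase $\theta=J(x)+\varphi$ satisfies $\dot\theta=\gamma x|E|\sin\theta+\dot\varphi$. As long as $\gamma x>\sqrt{61\omega}$, we have $\dot\theta>0$ on $\pi/2+2\pi\mathbb Z$. Therefore $\theta(t)\ge\theta(0)-2\pi$, which gives
$$x(t)^2\ge x(0)^2-5\pi+4\omega t .$$
Since $p<1/2$, every sufficiently large $x(0)>0$ satisfies
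$$\gamma(t)^2\big(x(0)^2-5\pi+4\omega t\big)>61\omega\qquad\text{for all }t\ge0 .$$
By continuity, the condition $\gamma x>\sqrt{61\omega}$ then never fails, and $x(t)\to\infty$.

Thus (24) has divergent solutions at every frequency. This includes the gains with $1/3<p<1/2$, which satisfy (P1), (P2) and (RM). With the same cost and gain, all solutions of (1) converge to the minimizer if $p>0$ (Theorem 2) and are bounded if $p=0$ (Theorem 3). The two algorithms have the same Lie bracket system, so no argument based on that system alone can prove these global results.
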